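# HIDDEN CONVEXITY OF THE TIKHONOV FUNCTIONAL FOR ILL-POSED OPTIMIZATION PROBLEMS IN A HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We consider the Tikhonov method for minimizing a nonconvex functional on a Hilbert space. The second derivative of the functional is Lipschitz with constant $L$, and the solution satisfies a source condition with element $w$. We prove that, for $L\|w\|\le 1$, an explicit cubic change of variables makes the Tikhonov functional convex on a ball containing all its global minimizers. Up to a shift and a dilation, this change of variables is the same for all problems. We deduce, without weak lower semicontinuity, that the minimizer exists, is unique, and lies within $2\sqrt2\,\|w\|\alpha$ of the solution, where $\alpha$ is the regularization parameter. The threshold is exact: for every value $L\|w\|>1$, existence and uniqueness may fail.

## 1. Problem statement

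Let $H$ be a real Hilbert space, and let $J:H\to\mathbb R$ be a twice continuously Fréchet differentiable functional with a global minimizer $x^*$. Suppose that, for some $L>0$,
$$\|J''(x)-J''(x')\|\le L\|x-x'\|,\quad x,x'\in H. \tag{1}$$
Finding $x^*$ is in general an ill-posed problem. The Tikhonov method approximates $x^*$ by a global minimizer $u_\alpha$ of
$$T_\alpha(x)=J(x)+\alpha\|x-\xi\|^2,\quad \alpha>0,$$
where $\xi\in H$ is given. We assume the source condition
$$x^*-\xi=J''(x^*)w \tag{2}$$
and always take the element $w$ of least norm, so that $w\perp\operatorname{Ker}J''(x^*)$. Throughout,
$$t=L\|w\|,\qquad \gamma=1-t^2.$$

Since $J$ is not assumed weakly lower semicontinuous, the infimum of $T_\alpha$ need not be attained. M. M. Kokurin [1, Theorem 3.1] showed that it is attained, at a single point, under a condition equivalent to $t<t_1\approx0.476$. For such $t$, the nearly minimizing points lie in a ball around $x^*$ on which $T_\alpha$ is strongly convex. His error estimate for nearly minimizing points, however, holds for all $t<1$. It is therefore natural to ask how far existence and uniqueness extend, and what property of $T_\alpha$ can replace convexity when that argument no longer applies.

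Let us recall the related work. Error estimates for the Tikhonov method with a general smooth nonconvex $J$ were obtained in [2] and improved to $O(\alpha)$ in [3]; an explicit coefficient is given in [1]. Results on perturbed optimization, such as [4], give solvability for a generic perturbation, which does not settle the question for a prescribed $\xi$. For least-squares functionals of operator equations, regions of ordinary convexity of the Tikhonov functional were studied in [5, 6]. Convexity after an invertible substitution is known as hidden convexity; see [7] for examples and history. By [8], smooth functions with the global Polyak–Łojasiewicz property on a contractible manifold are geodesically convex in a metric that depends on the function.

Here we show that a single substitution serves all functionals satisfying (1) and (2) with $t\le1$. Let $B$ be the closed unit ball of $H$, and put
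$$Z(z)=\tfrac12(3-\|z\|^2)z,\quad z\in B.$$
This is a homeomorphism of $B$ and a diffeomorphism of its interior, with $\|Z^{-1}(\zeta)\|=2\sin(\frac13\arcsin\|\zeta\|)$. The map
$$\Psi_\alpha(\zeta)=x^*-2\alpha w+\frac{2\alpha}{L}Z^{-1}(\zeta)$$
takes $B$ onto the closed ball $B_\alpha$ with center $x^*-2\alpha w$ and radius $2\alpha/L$. Our main result is that **$T_\alpha\circ\Psi_\alpha$ is convex whenever $t\le1$**.

In Section 2 we show that minimization of $T_\alpha$ over $H$ reduces to minimization over $B_\alpha$. The convexity theorem is proved in Section 3. Section 4 derives existence, uniqueness, and estimates for $u_\alpha$. Section 5 shows that the threshold cannot be improved, and Section 6 compares the results with [1].

The center $x^*-2\alpha w$ is taken from [1, 3]. The convex–concave argument in Lemma 2.2 is akin to the two-point inequalities used in the extension of $C^{1,1}$ functions [9].

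Below, $E$ is the identity operator and $a\otimes b$ is the operator $\eta\mapsto(b,\eta)a$. Inequalities between self-adjoint operators are understood in the sense of quadratic forms.

## 2. Localization of the minimizers

Fix $\alpha>0$ and set
$$r=\frac{2\alpha}{L},\qquad h=Lw,\qquad F(x)=\frac{J(x^*+rx)-J(x^*)}{Lr^3},\qquad A=F''(0).$$
Then $F\ge0$, $F(0)=0$, $F'(0)=0$, $A\ge0$, and $F''$ is Lipschitz with constant $1$. Also, $\|h\|=t$ and $h\perp\operatorname{Ker}A$. By (2),
$$T_\alpha(x^*-2\alpha w+rz)=\mathrm{const}+Lr^3q(z),\qquad q(z)=F(z-h)+(Ah,z)+\tfrac12\|z-h\|^2. \tag{3}$$
Thus it suffices to study $q$, and $B_\alpha$ corresponds to $B$.

We connect $F$ with $q$ by means of a real variable $y$, which plays the role of a varying regularization parameter:
$$Q(z,y)=F(z-yh)+y(Ah,z)+\frac y2\|z-yh\|^2-\frac\gamma4\,y\|z\|^2.$$
We have $Q(z,0)=F(z)$ and $Q(z,1)=q(z)-\frac\gamma4\|z\|^2$. The gradient with respect to $z$ is
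$$Q_z(z,y)=F'(z-yh)+yAh+y(z-yh)-\frac\gamma2\,yz, \tag{4}$$
and hence
$$Q_z(0,0)=0,\qquad Q_{zy}(0,0)=0,\qquad Q_{zz}(0,0)=A. \tag{5}$$

**Lemma 2.1.** For all $z\in H$, $y\in\mathbb R$, and unit vectors $e$, the function $s\mapsto(Q_z(z+se,y+s),e)$ is convex.

**Proof.** The first term in (4) contributes $(F'(z-yh+s(e-h)),e)$, whose derivative in $s$ is Lipschitz with constant $\|e-h\|^2$. The other terms contribute a quadratic polynomial in $s$ with leading coefficient
$$(e-h,e)-\frac\gamma2=\frac12\|e-h\|^2.$$
The sum is therefore convex. **The lemma is proved.**

**Lemma 2.2.** Let $t\le1$, $\|e\|=1$, and $s>1$. Then
$$q(se)\ge q(e)+\frac\gamma4(s^2-1), \tag{6}$$
and $se$ is not a global minimizer of $q$.

**Proof.** Put
$$\phi(a,b)=\bigl(Q_z((a+b)e,\,a-b),e\bigr)-(a+b)(Ae,e).$$
By Lemma 2.1, applied to $e$ and to $-e$, this function is convex in $a$ and concave in $b$. By (5), it vanishes at the origin together with its gradient. Hence $\phi(a,0)\ge0\ge\phi(0,b)$, and for $0<b\le c\le a$ we obtain
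$$\frac bc\,\phi(c,c)\le\phi(c,b)\le\frac ca\,\phi(a,b).$$
Take $a=(s+1)/2$, $b=(s-1)/2$, and $c=\sigma/2$, where $\sigma=s-1/s$. Then $ab/c^2=s/\sigma$, the terms containing $(Ae,e)$ cancel, and
$$\frac d{ds}Q(se,1)\ge\frac s\sigma\,(F'(\sigma e),e)=\omega(s)f'(s),$$
where
$$\omega(s)=\frac{s^4}{s^4-1},\qquad f(s)=F\bigl((s-1/s)e\bigr).$$
Here $\omega'<0$, $f\ge0$, and $f(s)=O((s-1)^2)$ as $s\to1$. Integration by parts gives
$$Q(se,1)-Q(e,1)\ge\omega(s)f(s)+\int_1^s|\omega'(\rho)|f(\rho)\,d\rho\ge0,$$
which is (6).

Suppose that $se$ minimizes $q$. Then the last integral vanishes, so $F=0$ on the segment $[0,\sigma e]$. All points of this segment minimize $F$, and therefore $F'=0$ and $F''e=0$ on it. In particular, $Ae=0$ and $(h,e)=0$. Taylor's formula at $\sigma e$ yields
$$(q'(se),e)=(F'(se-h),e)+s\ge s-\tfrac12\|e/s-h\|^2>0,$$
a contradiction. **The lemma is proved.**

**Lemma 2.3.** Let $t\le1$, $z\in B$, and $q'(z)=0$. Then $\|z\|<1$ and
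$$\|z-h\|\le\sqrt{1+t}-\sqrt{1-t}. \tag{7}$$

**Proof.** Set $x=z-h$ and $R=F'(x)-Ax$. Then $\|R\|\le\|x\|^2/2$ and $Az+R+x=0$. Take the inner product with $2z$ and use $2(x,z)=\|x\|^2+\|z\|^2-t^2$:
$$2(Az,z)+(1-\|z\|)\|x\|^2\le t^2-\|z\|^2.$$
If $\|z\|=1$, then $t=1$ and $Az=0$, so $(h,z)=0$ and $\|x\|=\sqrt2$. This is impossible, because then $x=-R$ and $\|R\|\le1$.

Thus $\nu=1-\|z\|>0$, and
$$\|x\|^2\le2-\nu-\frac\gamma\nu\le2-2\sqrt\gamma=\bigl(\sqrt{1+t}-\sqrt{1-t}\bigr)^2.$$
**The lemma is proved.**

It remains to understand the behavior of $q$ inside $B$.

## 3. Convexity after the change of variables

The idea is to transport a second-order differential expression along a curve from $(z,1)$ to $(0,0)$, where its value is known from (5). The curve is chosen so that Lemma 2.1 makes the expression monotone.

Let $\Pi\subset H$ be a subspace of dimension at most two. We write $\partial_a$ for differentiation along $a\in\Pi$. For a self-adjoint operator $N$ on $\Pi$, we put $D_N=\operatorname{tr}(N\nabla_\Pi^2)$.

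**Lemma 3.1.** Let $U\in C^3(\Pi\times\mathbb R)$ satisfy
$$\partial_e(\partial_e+\partial_y)^2U\ge0\quad\text{for all unit vectors }e\in\Pi. \tag{8}$$
Let $N\ge0$, $N\ne0$, and $W=(\operatorname{tr}N)E+2N$. Suppose that $v,m\in\Pi$ satisfy
$$Wv=3m,\qquad NW\ge\tfrac32\,m\otimes m. \tag{9}$$
Then
$$(\partial_v+\partial_y)(D_N+\partial_m\partial_y)U\ge0. \tag{10}$$

**Proof.** Adding (8) for $e$ and for $-e$ gives $\partial_y\partial_e^2U\ge0$. This proves (10) when $v=0$.

Let $v\ne0$. By (9), $Wv\perp\operatorname{Ker}N$, and hence $v=N\eta$ for some $\eta\in\Pi$. Put $\theta=(N\eta,\eta)>0$. Testing (9) on $\eta$ gives $(Wv,\eta)\ge\frac16(Wv,\eta)^2$, and therefore
$$\theta\operatorname{tr}N+2\|v\|^2=(Wv,\eta)\le6.$$
The operator $\theta N-v\otimes v$ is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $\eta$. Its rank is thus at most one, so $\theta N=v\otimes v+3g\otimes g$ for some $g\in\Pi$. Set
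$$a=\frac{v+g}2,\quad c=\frac{v-g}2,\quad \lambda=\|a\|,\quad\mu=\|c\|.$$
Direct substitution, using $m=Wv/3$, shows that
$$v=a+c,\qquad\frac\theta4D_N=\partial_a^2-\partial_a\partial_c+\partial_c^2,\qquad\frac\theta4m=\lambda^2a+\mu^2c,$$
$$\lambda^2+\mu^2=\frac16\bigl(\theta\operatorname{tr}N+2\|v\|^2\bigr)\le1.$$
Consequently, $\theta/4$ times the operator in (10) equals
$$\partial_a(\partial_a+\lambda\partial_y)^2+\partial_c(\partial_c+\mu\partial_y)^2+\partial_y\bigl[(1-\lambda)^2\partial_a^2-(1-\lambda^2-\mu^2)\partial_a\partial_c+(1-\mu)^2\partial_c^2\bigr].$$
The first two terms are nonnegative on $U$ by (8). The quadratic form in brackets is positive semidefinite, since
$$0\le1-\lambda^2-\mu^2=2(1-\lambda)(1-\mu)-(1-\lambda-\mu)^2.$$
It is therefore a sum of squares of directional derivatives, and the third term is nonnegative on $U$ as well. **The lemma is proved.**

We next describe curves along which (9) holds. Fix $m_0,b\in\Pi$ and an operator $N_0\ge0$ on $\Pi$. Put $\tau_0=\operatorname{tr}N_0$, and suppose that
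$$S=\tau_0N_0-\tfrac32\,m_0\otimes m_0\ge0,\qquad S\ne0.$$
For $X\in\Pi$ and $s\in[0,1]$, define
$$k=(b,X),\qquad N=N_0+\tfrac12(b\otimes X+X\otimes b),$$
$$m=m_0+sb,\qquad W=(\tau_0+k)E+2N,$$
$$G(X,s)=\|X\|^2b+2(\tau_0+k)X+4N_0X-3s^2b-6sm_0.$$
Then $\operatorname{tr}N=\tau_0+k$, and
$$G_X=2W,\qquad G_s=-6m. \tag{11}$$

Suppose that $G(X,s)=0$. For $\eta\in\Pi$, write $\beta=(b,\eta)$ and $\chi=(X,\eta)$. Then
$$\tau_0(N\eta,\eta)=\tau_0(N_0\eta,\eta)+\tau_0\beta\chi,$$
$$2\|N\eta\|^2=\tfrac12\|2N_0\eta+\chi b\|^2+2\beta(N_0X,\eta)+k\beta\chi+\tfrac12\beta^2\|X\|^2,$$
$$\tfrac32(m,\eta)^2=\tfrac32(m_0,\eta)^2+2\beta(N_0X,\eta)+(\tau_0+k)\beta\chi+\tfrac12\beta^2\|X\|^2.$$
The equation $G=0$ was used in the last line. Subtracting that line from the sum of the first two, we obtain
$$\tau_0N+2N^2\ge\tfrac32\,m\otimes m+S. \tag{12}$$
In particular, $N\ne0$, and $N$ has no eigenvalue in $(-\tau_0/2,0)$. This gives the following continuation principle.

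**(C)** *If $(X,s,b)$ varies continuously over an interval subject to $G=0$, and $X=0$ initially, then $N\ge0$ throughout.*

**Lemma 3.2.** Let $X:[0,1]\to\Pi$ be a $C^1$ curve with $X(0)=0$, $X(1)=z$, and $G(X(s),s)=0$. Suppose that $S+kN\ge0$ along this curve. Then
$$(D_{N_0}+\partial_{m_0}\partial_y+\partial_b)Q(z,1)\ge\operatorname{tr}(A_\Pi N(1))\ge0, \tag{13}$$
where $A_\Pi$ is the compression of $A$ to $\Pi$ and $N(1)$ is the value of $N$ at $s=1$.

**Proof.** By (C), $N\ge0$. Let $v=X'(s)$. By (11), $Wv=3m$. Since $NW=\tau_0N+2N^2+kN$, inequality (12) and the hypothesis give (9).

Let $U$ be the convolution of $Q|_{\Pi\times\mathbb R}$ with a smooth nonnegative mollifier. By Lemma 2.1, $U$ satisfies (8). Define
$$\Lambda(s)=\bigl[(D_N+\partial_m\partial_y+\partial_b)U\bigr](z-X(s),\,1-s).$$
Differentiating the coefficients with respect to $s$ produces the operator $\partial_b\partial_v+\partial_b\partial_y$. It cancels the term obtained by differentiating $\partial_bU$ along the curve. Hence, by Lemma 3.1,
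$$\Lambda'(s)=-\bigl[(\partial_v+\partial_y)(D_N+\partial_m\partial_y)U\bigr](z-X(s),\,1-s)\le0.$$
Thus $\Lambda(0)\ge\Lambda(1)$. Since $Q$ is of class $C^2$, we may let $U$ tend to $Q$ in this inequality. Using (5), we arrive at (13). **The lemma is proved.**

We can now prove the main result.

**Theorem 3.1.** Suppose that (1) and (2) hold with $t\le1$. Then, for every $\alpha>0$, the functional $T_\alpha\circ\Psi_\alpha$ is convex on $B$. If $t<1$, it is strongly convex. More precisely, both
$$Q(Z^{-1}(\zeta),1)\qquad\text{and}\qquad q(Z^{-1}(\zeta))-\frac\gamma9\|\zeta\|^2$$
are convex functionals of $\zeta\in B$.

**Proof.** **Stage 1.** By continuity, it suffices to work in the open ball. Let $z(\sigma)$ be a curve such that $Z(z(\sigma))$ is a nonconstant affine function of $\sigma$. Fix a point $z$ on it, and scale $\sigma$ so that $d=\dot z$ is a unit vector at this point. Put $b=\ddot z$. Differentiating twice gives
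$$(3-\|z\|^2)b-2(b,z)z=2z+4(z,d)d. \tag{14}$$
The operator acting on $b$ in (14) is $2Z'(z)$, which is invertible. Hence $b\in\Pi=\operatorname{span}\{z,d\}$. Taking the inner product with $z$, we also find that $(b,z)\ge0$.

Choose $N_0=d\otimes d$ and $m_0=0$. Then $\tau_0=1$, $S=d\otimes d$, and (14) says precisely that $G(z,1)=0$.

**Stage 2.** We construct the curve required in Lemma 3.2. By (11) and the implicit function theorem, the equation $G(X,s)=0$ has a local smooth solution with $X(0)=0$. Along it, (C) and (12) give
$$N\ge0,\qquad N+2N^2\ge d\otimes d. \tag{15}$$
The largest eigenvalue of $N$ is therefore at least $1/2$, and $W\ge E/2$. Consequently,
$$X'=3sW^{-1}b,\qquad\|X'\|\le6s\|b\|,\qquad k'=3s(W^{-1}b,b)\ge0. \tag{16}$$
The solution thus extends to $[0,1]$, and $k\ge0$ along it.

Let us verify that $X(1)=z$. Replace $z$ in (14) by $\rho z$, $0\le\rho\le1$, and solve for $b$. This gives a continuous family of zeros of $G$ with $s=1$ and $X=\rho z$. By (C), we have $N\ge0$ at $X=z$, and hence $W(z)\ge0$. Since $G$ is quadratic in $X$,
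$$0=G(X(1),1)-G(z,1)=\bigl(W(X(1))+W(z)\bigr)(X(1)-z).$$
The operator on the right is positive definite, so $X(1)=z$.

**Stage 3.** Since $k\ge0$ and $N\ge0$, Lemma 3.2 applies and yields
$$\frac{d^2}{d\sigma^2}Q(z(\sigma),1)=(\partial_d^2+\partial_b)Q(z,1)\ge\operatorname{tr}(A_\Pi N(1))\ge0. \tag{17}$$
This proves the convexity of the first functional. Furthermore,
$$\frac{d^2}{d\sigma^2}\|z(\sigma)\|^2=2+2(b,z)\ge2, \tag{18}$$
and therefore
$$(q''(z)d,d)+(q'(z),b)=\frac{d^2}{d\sigma^2}q(z(\sigma))\ge\frac\gamma2. \tag{19}$$
Since $\|Z'(z)d\|\le3/2$, the second derivative of $\frac\gamma9\|Z(z(\sigma))\|^2$ is at most $\gamma/2$. Hence the second functional is convex too. The assertions about $T_\alpha\circ\Psi_\alpha$ follow from (3). **The theorem is proved.**

**Remark 3.1.** The minimality of $x^*$ entered this section only through the relations $J'(x^*)=0$ and $J''(x^*)\ge0$.

## 4. The minimizer of the Tikhonov functional and its properties

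**Theorem 4.1.** Suppose that (1) and (2) hold with $t\le1$. Then, for every $\alpha>0$, the functional $T_\alpha$ has exactly one global minimizer $u_\alpha$ on $H$. This point lies in the interior of $B_\alpha$, is the only stationary point of $T_\alpha$ in $B_\alpha$, and satisfies
$$\|u_\alpha-x^*\|\le\frac{4\|w\|}{\sqrt{1+t}+\sqrt{1-t}}\,\alpha\le2\sqrt2\,\|w\|\alpha. \tag{20}$$

**Proof.** **Stage 1.** The functional $q\circ Z^{-1}$ is convex and continuous on the weakly compact set $B$, so it attains its minimum there. By Lemma 2.2, the corresponding point minimizes $q$ on $H$, and every global minimizer of $q$ lies in $B$.

By Lemma 2.3, every stationary point of $q$ in $B$ is interior. It corresponds to a stationary point of the convex functional $q\circ Z^{-1}$ and is therefore a global minimizer. Multiplying (7) by $r$ gives (20). For $t<1$, uniqueness follows from strong convexity.

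**Stage 2.** Let $t=1$, so that $Q(\cdot,1)=q$, and suppose that there are two minimizers. Then a whole curve $z(\sigma)$ of the kind considered in Theorem 3.1 consists of minimizers. By (18), it contains a point $z$ at which $(z,d)\ne0$. We keep the notation of that proof at this point.

We have $q'(z)=0$ and $q''(z)d=0$. By (17), $A_\Pi$ vanishes on the range of $N(1)$, and by (15) this range contains $d$. Thus $Ad=0$, and so $(h,d)=0$. Moreover, $q''(z)d=0$ means that $F''(z-h)d=-d$. Formula (4) now gives
$$\partial_d\partial_yQ(z,1)=\bigl(-F''(z-h)h+Ah+z-2h,\;d\bigr)=(z,d)\ne0. \tag{21}$$

We obtain a contradiction by applying Lemma 3.2 to the perturbed data
$$N_0=d\otimes d+|\varepsilon|^{3/2}E,\qquad m_0=\varepsilon d,$$
where $\varepsilon\ne0$ is small. For these data, $S\ge N_0/2$. The equation $G(z,1)=0$ is a linear system for $b$ with matrix $2Z'(z)$, and its solution is $b_\varepsilon=b+O(\varepsilon)$.

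The operator $G_X$ is invertible along the compact unperturbed curve $X$. The implicit function theorem therefore gives a smooth curve $X_\varepsilon=X+O(\varepsilon)$ of zeros of the perturbed $G$, uniformly in $s$. By local uniqueness, $X_\varepsilon(0)=0$ and $X_\varepsilon(1)=z$. Denote the associated quantities by $k_\varepsilon$ and $N_\varepsilon$. By (C), $N_\varepsilon\ge0$.

We must check that $S+k_\varepsilon N_\varepsilon\ge0$, which is clear where $k_\varepsilon\ge0$. Since $z\ne0$, we have $b\ne0$ by (14). Hence (16) gives $\|X(s)\|\le C_1k(s)$ on the unperturbed curve. If $k_\varepsilon(s)<0$, then $k(s)$ and $k_\varepsilon(s)$ are $O(\varepsilon)$, and so $X_\varepsilon(s)=O(\varepsilon)$. At such points, for all sufficiently small $|\varepsilon|$,
$$k_\varepsilon N_\varepsilon\ge-C_2|\varepsilon|\bigl(N_0+C_2|\varepsilon|E\bigr)\ge-\tfrac12N_0.$$
The constants $C_1$ and $C_2$ do not depend on $s$ or $\varepsilon$.

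Thus (13) holds for the perturbed data. In view of $q'(z)=0$, $q''(z)d=0$, and (21), it reads
$$O(|\varepsilon|^{3/2})+\varepsilon(z,d)\ge0.$$
This is false when $\varepsilon$ is small and $\varepsilon(z,d)<0$. **The theorem is proved.**

Below the threshold, the minimizer is also stable.

**Theorem 4.2.** Suppose that (1) and (2) hold with $t<1$. Then, for all $\alpha,\beta>0$ and $x\in H$,
$$T_\alpha(x)\ge T_\alpha(u_\alpha)+\frac{\gamma\alpha}4\|x-u_\alpha\|^2, \tag{22}$$
$$T_\alpha''(u_\alpha)\ge\gamma\alpha E,\qquad\|u_\alpha-u_\beta\|\le\frac{18\|w\|}\gamma\,|\alpha-\beta|. \tag{23}$$

**Proof.** Let $u$ be the minimizer of $q$. For $z\in B$, put $\Delta=z-u$ and $p=(u,\Delta)$. The gradient of $\|Z^{-1}(\zeta)\|^2$ at $\zeta=Z(u)$ equals $4u/(3(1-\|u\|^2))$. Since $q'(u)=0$, the tangent inequality for the convex functional $Q(Z^{-1}(\zeta),1)$ gives
$$\frac4\gamma\bigl(q(z)-q(u)\bigr)\ge\|z\|^2-\|u\|^2-\frac{4(u,Z(z)-Z(u))}{3(1-\|u\|^2)}=\|\Delta\|^2+\frac{2\bigl(2p^2+(p+\|u\|^2)\|\Delta\|^2\bigr)}{3(1-\|u\|^2)}.$$
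Here $2p^2+p\|\Delta\|^2\ge-\|\Delta\|^4/8\ge-\|\Delta\|^2/2$, so the right-hand side is at least $\frac23\|\Delta\|^2$.

If $z=se$ with $\|e\|=1$ and $s>1$, this bound and (6) yield
$$q(z)-q(u)\ge\frac\gamma4(s^2-1)+\frac\gamma6\|e-u\|^2\ge\frac\gamma8\|z-u\|^2,$$
because $\|se-u\|^2\le\|e-u\|^2+2(s^2-1)$. Thus $q(z)-q(u)\ge\frac\gamma8\|z-u\|^2$ on all of $H$, which is (22).

The first inequality in (23) is (19) at $z=u$, where $d$ can be any unit vector. The implicit function theorem now gives a local $C^1$ branch of stationary points through $u_\alpha$. By Theorem 4.1, this branch consists of the global minimizers. Differentiating $T_\alpha'(u_\alpha)=0$ with respect to $\alpha$ and using (2), we find
$$T_\alpha''(u_\alpha)\Bigl(\frac{du_\alpha}{d\alpha}+2w\Bigr)=-2(u_\alpha-x^*)+4\alpha w+2\bigl(J''(u_\alpha)-J''(x^*)\bigr)w.$$
By (20), the norm of the right-hand side is at most $(8\sqrt2+4)\alpha\|w\|\le16\alpha\|w\|$. Hence $\|du_\alpha/d\alpha\|\le18\|w\|/\gamma$. **The theorem is proved.**

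**Remark 4.1.** Estimate (22) also covers inexact data. Let $t<1$, and let $J_\delta\in C^1(H)$ satisfy
$$\|J_\delta'(x)-J'(x)\|\le\delta(1+\|x-\xi\|),\qquad\delta\le\gamma\alpha/4.$$
Let $u$ minimize $J_\delta(x)+\alpha\|x-\xi\|^2$ to within $\varepsilon$. Put $D=\|u-u_\alpha\|$ and $M=1+\|u_\alpha-\xi\|$. Integrating $J_\delta'-J'$ along $[u_\alpha,u]$ and using (22), we get $\gamma\alpha D^2/4\le\varepsilon+\delta(MD+D^2/2)$. Therefore,
$$\|u-u_\alpha\|\le\frac{8M\delta}{\gamma\alpha}+\sqrt{\frac{8\varepsilon}{\gamma\alpha}}.$$

## 5. Sharpness of the assumptions

**Theorem 5.1.** Let $t>1$ be arbitrary.

(a) There are $J\in C^\infty(\ell^2)$ with a unique global minimizer and $\xi\in\ell^2$ such that (1) and (2) hold with $L\|w\|=t$, but $T_\alpha$ has no global minimizer for any sufficiently small $\alpha$.

(b) There are $J\in C^\infty(\mathbb R^2)$ and $\xi\in\mathbb R^2$ such that (1) and (2) hold with $L\|w\|=t$, but $T_\alpha$ has at least two global minimizers for every sufficiently small $\alpha$.

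**Proof.** Put $L=\sqrt t>1$. Let $e_1,e_2,\ldots$ be the standard basis of $\ell^2$, and let
$$P(x)=\tfrac23x_1^3-\tfrac12x_1\|x\|^2.$$
Write $x=x_1e_1+x^\perp$. In an orthonormal basis of a plane containing $e_1$ and $x^\perp$, the operator $P''(x)$ has the matrix
$$\begin{pmatrix}x_1&-\|x^\perp\|\\-\|x^\perp\|&-x_1\end{pmatrix}.$$
On the orthogonal complement it equals $-x_1E$. Thus $\|P''(x)\|=\|x\|$, and $\|P'''\|=1$.

Take a smooth function $\kappa_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $0<\nu\le1$, put $\kappa(x)=\kappa_0(\nu\ln\|x\|)$ and $\kappa(0)=1$. Then $\|\kappa^{(j)}(x)\|\le C_3\nu\|x\|^{-j}$ for $j=1,2,3$, and hence $\|(\kappa P)'''\|\le1+C_4\nu$. The constants do not depend on $\nu$. Fix $\nu$ so that $1+C_4\nu<L$, and define
$$J_0(x)=\Bigl(x_1-\frac{\kappa(x)\|x\|^2}{2R}\Bigr)^2\Bigl(\frac R2+\frac23\kappa(x)x_1\Bigr)=\frac R2x_1^2+\kappa P+\frac{P_1}R+\frac{P_2}{R^2}.$$
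The functionals $P_1$ and $P_2$ do not depend on $R$, have bounded third derivatives, and vanish to at least fourth order at zero.

Choose $R\ge1$ so large that $J_0$ satisfies (1), $J_0\ge0$, and $J_0(x_1e_1)\ge Rx_1^2/4$. Then $x^*=0$ minimizes $J_0$, and $J_0''(0)=R\,e_1\otimes e_1$. Condition (2) holds with $\xi=LRe_1$ and $w=-Le_1$, and $L\|w\|=t$.

Let $T_\alpha^0$ be the Tikhonov functional of $J_0$. On the axis $\mathbb Re_1$,
$$T_\alpha^0\ge\min_{x_1}\Bigl(\frac R4x_1^2+\alpha(LR-x_1)^2\Bigr)=\frac{\alpha L^2R^2}{1+4\alpha/R}\ge\alpha(L^2R^2-4\alpha L^2R).$$
At a point with $\|x\|=1$ and $x_1=1/(2R)$, we have $J_0=0$ and
$$T_\alpha^0=\alpha(L^2R^2+1-L).$$
Hence no point of the axis minimizes $T_\alpha^0$ when $\alpha<(L-1)/(4L^2R)$.

On the plane $\operatorname{span}\{e_1,e_2\}$, the functional $T_\alpha^0$ is coercive and even in $x_2$. It therefore has at least two minimizers there, which proves (b).

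To prove (a), set
$$J(x)=J_0(x)+\sum_{j\ge2}\frac{x_j^2}j.$$
The only minimizer of $J$ is $0$, and (1) and (2) hold with the same $L$, $\xi$, and $w$. The value $T_\alpha^0(x)$ depends only on $x_1$ and $\|x^\perp\|$. Replacing $x^\perp$ by $\|x^\perp\|e_j$ and letting $j\to\infty$, we see that $\inf T_\alpha=\inf T_\alpha^0$. A minimizer of $T_\alpha$ would thus have to lie on the axis and minimize $T_\alpha^0$, which is impossible. **The theorem is proved.**

**Remark 5.1.** The change of variables cannot be omitted for any $t\in(0,1]$. Construct $J_0$ as above with $1<L<1+t$, and take $\xi=(t/L)Re_1$. Then $L\|w\|=t$, and $B_\alpha$ contains the point $x_1e_1$ with $x_1=2\alpha(1+t)/L>2\alpha$. For small $\alpha$, at this point we have
$$(T_\alpha''e_2,e_2)=2\alpha-x_1\Bigl(1-\frac{x_1}{2R}\Bigr)\Bigl(1+\frac{4x_1}{3R}\Bigr)<0.$$

**Remark 5.2.** In the class described in Remark 3.1, $Z$ is the only radial substitution that works, up to a constant factor, and the radius of $B$ cannot be increased. Indeed, in $\mathbb R^2$ take $h=-e_1$ and
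$$F(x)=\tfrac12x_1^2+\tfrac16\operatorname{Re}\bigl(e^{i\varphi}(x_1+ix_2)^3\bigr).$$
The cubic part is a rotation of $P$, so $F''$ is Lipschitz with constant $1$. We have
$$q(se_2)=\mathrm{const}+\frac{1-\cos\varphi}2s^2-\frac{\sin\varphi}6(3s-s^3).$$
Suppose that a radial homeomorphism of a ball makes all these functionals convex. Divide by $|\sin\varphi|$ and let $\varphi\to\pm0$. Both $3s-s^3$ and its negative must then be convex in the new coordinate on the axis $\mathbb Re_2$. That coordinate is therefore proportional to $3s-s^3$, which is injective on $[-\rho,\rho]$ only if $\rho\le1$.

## 6. Comparison with earlier results

In [1], existence and uniqueness are proved under the conditions $t<1$ and $L\widehat C_0<2$, where $\widehat C_0$ is the coefficient in the estimate $\|u_\alpha-x^*\|\le\widehat C_0\alpha$ obtained there. The second condition is equivalent to
$$2t^3+6t^2+3t-3<0,$$
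that is, to $t<t_1\approx0.476$. Theorems 4.1 and 5.1 show that the exact range is $t\le1$.

The coefficient $\widehat C_0$ is at least $2\|w\|/\sqrt{1-t}$ and tends to infinity as $t\to1$. The coefficient in (20) is smaller for every $t\in(0,1)$ and remains bounded up to and including $t=1$. For a quadratic $J$, we have $\|u_\alpha-x^*\|/\alpha\to2\|w\|$ as $\alpha\to0$. Thus the coefficient in (20) is within a factor of $\sqrt2$ of the best possible one; we do not claim that it is exact.

Finally, [1, Lemma 3.1] bounds $\|u_\alpha-u_\beta\|$ by a multiple of $(\alpha-\beta)/\sqrt\alpha$ for $t<t_1$ and $\beta<\alpha\le\bar\alpha$. Estimate (23) removes the factor $1/\sqrt\alpha$ and holds for all $t<1$ and all positive $\alpha$ and $\beta$.

The map $\Psi_\alpha$ involves the unknown elements $x^*$ and $w$, so it is a tool of analysis and cannot be evaluated in computations. Its consequence for numerical methods is that any stationary point of $T_\alpha$ found in $B_\alpha$ is the global minimizer.
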